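# The Price of the Support Filter in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Swaminathan, Agarwal and Brunskill showed that batch reinforcement learning can compete with the best supported policy by filtering out state-action pairs whose behavior density is below a threshold $b$. Their bound does not involve the number of states, but it contains the error of a density estimate. We determine the cost of doing without that estimate. Suppose that all occupancy densities are at most $Cb$. For a fixed discount and accuracy $\varepsilon$, the minimax number of transitions is $(1/b)^{1-\Theta(1/(\sqrt C\log(1/\varepsilon)))}$ for constant $C$. It rises to $\Theta(b^{-1}/\log b^{-1})$ when $C$ reaches $\log^2(1/b)$. The lower bound holds with four value functions, two policies, a known behavior policy and bounded concentrability. If the density is supplied, the same instances need only $\mathrm{poly}(C,1/\varepsilon)$ transitions. We also find the trade-off between transitions and unlabeled state-action pairs, and prove an exponential separation for trajectory data. The matching algorithms replace the indicator filter by a signed one.

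## 1 Introduction

A batch reinforcement learning (RL) algorithm must decide which parts of the state-action space its data can be trusted on. The marginalized behavior supported (MBS) algorithms of Liu et al. [1] make this decision explicitly. They back up values only from pairs whose estimated density $\hat\mu(s,a)$ is at least $b$. If occupancy densities are at most $U=Cb$ and the value class $\mathcal F$ is closed under the filtered backup, the output competes with every policy that stays on those pairs.

The sampling error in this guarantee scales as $C\sqrt{\log(|\mathcal F||\Pi|)/n}$, where $\Pi$ is the policy class. A second term is proportional to $\|\hat\mu-\mu\|_{\rm TV}$. Up to $1/b$ pairs can pass the filter, so making this term small generally takes at least order $1/b$ samples. That is the cost that function approximation is meant to avoid.

There are reasons to hope that the second term can be removed. Later pessimistic algorithms need no density estimate under ordinary Bellman completeness [2]. In addition, the filter enters the analysis only through a few averages, which might be much easier to estimate than the density.

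**Our contributions.** We show that the cost of density estimation can be reduced only slightly, and we find by how much. Let the learner have $n$ transitions and $m$ further unlabeled pairs. Put $\ell=\log(1/\varepsilon)$ and $L_n=\min\{\sqrt C\,\ell,\ \log(n/\varepsilon)\}$. Once $n$ exceeds a polynomial that does not depend on $b$, the boundary for achieving regret $\varepsilon$ is

$$n+m\;\asymp\;\frac1b\cdot\frac{\ell^2}{L_n}\cdot n^{-\Theta(1/L_n)}.$$

This has three consequences.

- A learner whose number of transitions does not depend on $b$ needs $\Omega(1/b)$ unlabeled pairs.
- The constant $C$, a multiplicative factor in [1], controls the *exponent* of the sample complexity.
- Liu et al. argue by example that action probabilities $\mu(a\mid s)$ cannot substitute for the marginal $\mu(s,a)$. Under their assumptions this is true for every algorithm, since our learner is told the behavior policy.

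We extend the separation to complete trajectories. We also show that when $m=0$, the optimal order can be attained without using $\mathcal F$ at all.

## 2 Problem Setting

Consider a finite Markov decision process (MDP) with discount $\gamma\in[1/2,1)$ and known initial distribution $\rho$. Rewards, all $Q^\pi$, and all functions in the finite class $\mathcal F$ take values in $[0,1]$. The policy class $\Pi$ is finite. We write $z=(s,a)$, $\eta_h^\pi$ for the law of $z_h$ under $\pi$, and $v^\pi$ for the expected discounted return.

The learner receives $n\ge1$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$, and $m\ge0$ independent pairs from $\mu$. It knows $\mathcal F$, $\Pi$, $b$, $C$ and $\gamma$.

Define $\zeta(z)=\mathbf 1\{\mu(z)\ge b\}$, and call $z$ *supported* if $\zeta(z)=1$. For any weight function $w$, let
$$V^w_{\pi,f}(s)=\sum_a\pi(a\mid s)\,w(s,a)f(s,a).$$
The filtered operators of [1] are
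$$\widetilde{\mathcal T}^\pi f(z)=r(z)+\gamma\,\mathbb E_{s'}V^\zeta_{\pi,f}(s'),\qquad \widetilde{\mathcal T}f(z)=r(z)+\gamma\,\mathbb E_{s'}\max_{a'}\zeta(s',a')f(s',a').$$

The filtered value of $\pi$ counts rewards until the first unsupported pair:
$$\tilde v^\pi=\mathbb E_\pi\sum_{h\ge0}\gamma^hr_h\prod_{i\le h}\zeta(z_i).$$
The *regret* of an output $\hat\pi$ is $\sup_\pi\tilde v^\pi-v^{\hat\pi}$. If the discounted occupancy of $\pi$ puts mass $\epsilon_\zeta$ on unsupported pairs, then $v^\pi-\epsilon_\zeta/(1-\gamma)\le\tilde v^\pi\le v^\pi$. Small regret therefore gives the guarantee sought in [1]. In our hard instances an optimal policy is fully supported, so regret is ordinary suboptimality.

## 3 A Challenge for Every Algorithm

Our example is built from distributions over states that we call *sources*. A *short-tailed* source puts all its mass on *common* states, which pass the filter. A *long-tailed* source puts mass $1-\vartheta$ on common states and spreads mass $\vartheta$ over very many *rare* states, which do not. Appendix A chooses the probabilities of the common states so that the two kinds are hard to distinguish.

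The MDP has five blocks of states: roots $O$, three pools $X_0,X_1,Y$, and sinks $Z$. The initial state is a uniform root. The actions are the pairs $(i,j)\in\{0,1\}\times\{1,2,3\}$, and they matter only at roots.

Action $(i,j)$ draws the next state from a source $\nu_{ij}$ in $X_i$. Pool $Y$ contains two sources, $\nu_0$ and $\nu_1$. Sources have disjoint supports, placed at random within their pools. A hidden bit $\sigma$ determines their types.

| Source | Tail | Sign $\xi$ of its rare states |
|---|---|---|
| $\nu_{\sigma,1}$, $\nu_{1-\sigma,2}$, $\nu_\sigma$ | short | none |
| $\nu_{\sigma,2}$, $\nu_{\sigma,3}$, $\nu_{1-\sigma}$ | long | $0$ |
| $\nu_{1-\sigma,1}$ | long | $-1$ |
| $\nu_{1-\sigma,3}$ | long | $+1$ |

All other states have $\xi=0$. A state $x\in X_i$ moves to $y\in Y$ with probability $\nu_i(y)/2$, multiplied by $1+\xi(x)$ if $y$ is rare. Otherwise it moves to a uniform sink. States in $Y\cup Z$ move to a uniform sink.

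The reward is $1/2$ for the root actions $(0,1)$ and $(1,1)$, $1/2$ in $Y$, and zero elsewhere. The behavior policy is uniform, and $\mu=\sum_{h\ge0}2^{-h-1}\eta^{\rm unif}_h$. For $\gamma=1/2$ this is its discounted occupancy.

Action $(\sigma,1)$ has value $1/2+\gamma^2/4$, and action $(1-\sigma,1)$ has value $1/2+\gamma^2(1-\vartheta^2)/4$. The other actions have value at most $1/2$. A wrong root action therefore loses at least $\vartheta^2/16$.

The loss is caused by the signs $\xi$. They affect only transitions into rare states, so the filtered backup ignores them and a very small class is complete. They also cancel in the data. To find $\sigma$, the learner has to find out which sources have long tails.

## 4 A Signed-Filter Algorithm

With $o(1/b)$ samples, most supported pairs may never be observed, so $\zeta$ cannot be estimated pointwise. We construct instead a random function $\varphi$ whose *expectation* is within $\tau$ of $\zeta$. Its values can be negative or large. Bounded densities ensure that every average we need is spread over many pairs, so its fluctuations cancel.

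**Algorithm 1 (signed-filter policy search).**

1. Put $\lceil n/2\rceil$ transitions in a set $D$, and let $\tau=\varepsilon(1-\gamma)/16$.
2. From the remaining state-action pairs, build the filter $\varphi$ of Lemma 3 with tolerance $\tau$ and bound $G=n^{1/4}$.
3. Return the policy in a pair $(\pi,f)\in\Pi\times\mathcal F$ that maximizes
$$S(\pi,f)=\mathbb E_\rho V^\varphi_{\pi,f}-\frac{C}{1-\gamma}\max_{g\in\mathcal F}\mathbb E_D\Big[\mathbf 1\{f(z)>g(z)+2\tau\}\big(f(z)-r-\gamma V^\varphi_{\pi,f}(s')-\tau\big)\Big].$$

The penalty tests whether $f$ exceeds its own backup. The slack $\tau$ prevents the bias of $\varphi$ from being multiplied by $C$.

## 5 Analysis

We state the assumptions, then the lower bounds, then the upper bounds. Full proofs are in the appendix.

**Assumption 1 (Bounded densities).** For all non-stationary $\pi$, all $h$ and all $z$, $\eta^\pi_h(z)\le Cb$. The distribution $\mu$ is a mixture of such $\eta_h^\pi$.

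**Assumption 2 (Margin).** No pair has $b/2<\mu(z)<2b$.

**Assumption 3 (Filtered completeness).** For all $\pi\in\Pi$ and $f\in\mathcal F$, the function $\widetilde{\mathcal T}^\pi f$ agrees with a member of $\mathcal F$ on the support of $\mu$.

**Assumption 4 (Policy completeness).** For each $f\in\mathcal F$, some $\pi\in\Pi$ is greedy for $\zeta f$.

The density bound and Assumptions 3 and 4 are those of [1], with zero approximation error. There the filter is defined from $\hat\mu$. We define it from $\mu$, so that the assumptions and the comparator depend only on the instance. Under the margin, every estimate with $\|\hat\mu-\mu\|_\infty<b/2$ gives this same filter. The margin and the mixture condition are additional restrictions, and so they strengthen the lower bounds.

If $\mu$ is supplied, Theorem 1 of [1] finds a policy within $\varepsilon$ of every fully supported policy from $O\big(C^2\log(|\mathcal F||\Pi|/\varepsilon)/((1-\gamma)^6\varepsilon^2)\big)$ transitions.

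Throughout, $\varepsilon\le10^{-4}$ and $C_0\le C\le1/b$ for a large absolute constant $C_0$. With $\ell$ and $L_n$ as in the introduction, define
$$\Psi_\kappa(n)=\kappa\,\frac{\ell^2}{L_n}\,n^{-1/(\kappa L_n)}.$$

### 5.1 Lower bounds

**Theorem 1 (Cost of an unknown marginal).** *There is an absolute constant $c>0$ such that, if $(n+m)b\le\Psi_c(n)$, every learner has expected regret greater than $\varepsilon$ on some instance satisfying Assumptions 1–4. The instance can be taken to have these further properties:*

1. *$|\mathcal A|=6$, $|\mathcal F|\le4$ and $|\Pi|=2$.*
2. *The rewards are known, and the behavior policy is known and uniform.*
3. *$\mathcal F$ is closed pointwise under $\widetilde{\mathcal T}$ and under $\widetilde{\mathcal T}^\pi$ for every policy $\pi$.*
4. *An optimal policy is fully supported, and $\eta_h^\pi\le288\mu$ for all $\pi$ and $h$.*

*Proof sketch.* We use the example of Section 3, with sources whose size-biased probabilities have $L$ equal moments. A density range of $C$ permits $L$ of order $\sqrt C\,\ell$. Changing $\sigma$ only permutes the source types within each pool, so the unlabeled data alone say nothing about $\sigma$. Evidence comes only from states seen as successors, and there are at most $n$ of these. Hence $L$ of order $\log(n/\varepsilon)$ is always enough. ∎

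A trajectory links the arrival at a rare state to the departure from it, which would reveal $\xi$. A longer horizon removes this advantage.

**Theorem 2 (Trajectory data).** *For all small enough $b$, there is a family of two-action instances satisfying Assumptions 1–4, with*
$$C=O(\log^4 b^{-1}),\qquad (1-\gamma)^{-1}=O(\log b^{-1}),\qquad \log|\mathcal F|=O(\log b^{-1}),\qquad |\Pi|=2.$$
*In each instance, $\mu$ is the discounted occupancy of the uniform policy and an optimal policy is fully supported. Every learner given at most $b^{-1}/\log^5b^{-1}$ complete trajectories of the uniform policy has expected regret at least $1/2000$ on some member of the family.*

If $\mu$ is supplied, $\mathrm{polylog}(1/b)$ trajectories suffice for these instances. One takes a transition from each trajectory at a geometric time and applies [1].

### 5.2 Matching upper bounds

**Theorem 3 (Signed filter).** *There is an absolute constant $K$ with the following property. Suppose that Assumptions 1–4 hold, $\varepsilon\le1-\gamma$, and*
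$$n_0:=K\Big(\frac{C^2\log(|\mathcal F||\Pi|/\varepsilon)}{\varepsilon(1-\gamma)}\Big)^4\le n\le\frac1b .$$
*If $(n+m)b\ge\Psi_K(n)$, then Algorithm 1 has expected regret at most $\varepsilon$.*

*Proof sketch.* Split the pairs into batches. A degree-$L$ polynomial in the probability that $z$ occurs in a batch has an unbiased estimator based on $L$ batches. We use a polynomial that approximates the threshold. The population score is then approximately a lower bound on $\tilde v^\pi$, and it is nearly tight at the filtered optimum. ∎

**Corollary 1 (Sample complexity).** *Fix $\gamma$, $\varepsilon\le1-\gamma$, and an upper bound of at least $8$ on $|\mathcal F||\Pi|$. Under Assumptions 1–4, the following hold for all small enough $b$, with absolute implied constants.*

1. *If $m=0$ and $C$ is fixed, the minimax number of transitions is $(1/b)^{1-\Theta(1/(\sqrt C\ell))}$.*
2. *If $m=0$ and $\log^2(1/b)\le C\le b^{-1/10}$, it is $\Theta\big(\ell^2/(b\log(1/b))\big)$.*
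3. *If $n_0\le n\le\min\{1/b,\ \varepsilon^{1-\sqrt C}\}$, the least sufficient $n+m$ is $\Theta\big(\max\{n,\ \ell^2/(b\log n)\}\big)$.*

*Proof.* At the relevant sample sizes, $L_n=\sqrt C\ell$ in the first case, and $L_n\asymp\log n$ in the other two. Substitute into Theorems 1 and 3. ∎

The rates for $m=0$ can also be reached with no margin and no value class.

**Theorem 4 (No value class).** *Fix $\varepsilon$ and $\gamma$. There is $K'=K'(\varepsilon,\gamma)$ with the following property. Suppose that Assumption 1 holds, $K'(C^2\log(2|\Pi|))^4\le n\le1/b$, and $nb\ge\Psi_{K'}(n)$. Then $n$ transitions suffice to find $\hat\pi$ with $\mathbb E v^{\hat\pi}\ge\max_{\pi\in\Pi}\tilde v^\pi-\varepsilon$.*

Under Assumptions 3 and 4, this maximum equals $\sup_\pi\tilde v^\pi$ (Lemma 4). Parts 1 and 2 of Corollary 1 therefore hold without the margin, with constants depending on $\varepsilon$ and $\gamma$. In the worst case, a complete value class can improve only those constants unless there is extra information about $\mu$.

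## 6 Related Work

Xie et al. [2] need no density estimate when $\mathcal F$ is complete under the ordinary evaluation operators. Theorem 1 shows that filtered completeness admits no such result. Our classes contain the filtered value functions, but not the unfiltered ones.

Foster et al. [3] prove hardness under realizability and concentrability, and Jia et al. [4] treat policy evaluation from trajectories. Liu, Snyder and Wei [5] prove hardness under completeness for the optimality operator with partial coverage. Hiding groups of states whose effects cancel in the data, as our signs do, is an idea from this line of work. In [3] and in the transition-sample bound of [5], one $\mu$ serves the whole family, so knowing it does not help. Our instances are easy once $\mu$ is known. We know of no earlier lower bound under filtered completeness.

Moment matching and polynomial estimators come from support size estimation [6, 7, 8]. Wu and Yang [8] obtain the rate $N\log^2(1/\varepsilon)/\log N$ on $N$ symbols. Eden et al. [9] obtain $N^{1-\Theta(1/\log(1/\varepsilon))}$ when probabilities are known within a constant factor. These are the counterparts of parts 2 and 1 of Corollary 1. We add an embedding that preserves exact completeness, the dependence on $C$, and the trade-off between $n$ and $m$. Unions of samples and the Fejér polynomial also appear in a recent support size tester, described in [10, §1.4].

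Polynomial methods have been applied to one-step problems with an unknown behavior policy [11, 12]. In our lower bounds that policy is known, and the difficulty lies in the state marginal. The score in Algorithm 1 draws on Bellman test functions [13] and on disagreement-based regression [14].

## 7 Discussion & Conclusion

Under the assumptions of [1], learning the filter is the dominant cost. Even with polylogarithmic $C$, the best algorithm saves only a logarithmic factor over the order $1/b$ samples needed to see most supported pairs. A guarantee independent of $1/b$ needs further structure, such as a model class for $\mu$ or ordinary completeness.

We have not matched the constants in the exponent or the logarithmic factors in Theorem 2. Theorem 3 assumes exact completeness and a margin. Both upper bounds use exhaustive search.

## 8 Broader Impact

This work is theoretical. It suggests that the density model in a support-constrained method needs as much validation as the value model, even when the logging policy is recorded.

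---

Appendix A constructs the sources and shows that they are hard to distinguish. Appendix B proves the lower bounds. Appendix C constructs the signed filter, and Appendix D proves the upper bounds.

## A Construction of the Sources

Fix an integer $L$ and a real number $\alpha$ with $0<\alpha\le L$. Define
$$R=\coth\frac{\alpha}{2L}\le\frac{3L}{\alpha},\qquad \vartheta=1-\tanh^2\frac\alpha2\ge e^{-\alpha}.$$

**Lemma 1 (Moment matching).** *There are finitely supported probability measures $\omega_0$ on $[1,R^2]$ and $\omega_1$ on $\{0\}\cup[1,R^2]$ with $\omega_1(\{0\})=\vartheta$. Their moments agree up to order $L$, and their common mean is at most $R$.*

*Proof.* Let $\beta=e^{-\alpha/L}$, so that $R=(1+\beta)/(1-\beta)$. Put
$$u(x)=\frac{|1-\beta e^{ix}|^2}{(1-\beta)^2}\in[1,R^2].$$
The Poisson kernel expansion gives $1/u(x)=R^{-1}\sum_{k\in\mathbb Z}\beta^{|k|}e^{ikx}$.

For $\kappa\in\{0,1\}$ and $0\le j<L$, let $u_{\kappa j}=u((2j+\kappa)\pi/L)$. Summing the expansion over $j$ keeps only the multiples of $L$. Hence
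$$\Sigma_0:=\sum_j u_{0j}^{-1}=\frac LR\coth\frac\alpha2,\qquad \sum_j u_{1j}^{-1}=\frac LR\tanh\frac\alpha2=(1-\vartheta)\Sigma_0 .$$
Let $\omega_\kappa$ place mass $1/(\Sigma_0u_{\kappa j})$ at $u_{\kappa j}$ for each $j$, and let $\omega_1$ place its remaining mass $\vartheta$ at zero.

For $1\le p\le L$, the $p$th moment is $\Sigma_0^{-1}\sum_ju_{\kappa j}^{p-1}$. This does not depend on $\kappa$, because $u^{p-1}$ is a trigonometric polynomial of degree less than $L$. The mean is $L/\Sigma_0\le R$. ∎

**Definition 1 (Source).** Fix a scale $N$. Put $\vartheta_0=0$ and $\vartheta_1=\vartheta$. A source of type $\kappa$ is short-tailed for $\kappa=0$ and long-tailed for $\kappa=1$. It is generated as follows.

1. Draw a Poisson process on $[1,R^2]$ with intensity $N\omega_\kappa(du)/u$. Each point $u$, counted with multiplicity, is a common state of weight $u$. Let $W$ be the total weight.
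2. Give a common state of weight $u$ probability $(1-\vartheta_\kappa)u/W$.
3. Give the remaining probability $\vartheta_\kappa$ to rare states.

Write $\bar W=\mathbb EW=(1-\vartheta_\kappa)N$. The source is *regular* if $|W-\bar W|\le\bar W/2$. Irregular sources may be redefined arbitrarily.

We have $\operatorname{Var}W=N\int u\,d\omega_\kappa\le NR$. A regular source has at most $2N$ common states, each with probability in $[1/(2N),\,2R^2/N]$.

The next lemma concerns an idealized experiment in which every rare draw is a new state. There are $q$ sources, grouped into pools. A uniform bit $\sigma$ determines their types, and given $\sigma$ they are independent. A test observes, up to renaming of states:

- a *source stream* of $n$ independent draws from each source;
- a *pool stream* of $n'$ independent draws from the uniform mixture of the sources in each pool.

**Lemma 2 (Indistinguishability).** *Let $t\ge\max\{4n,16\log(40q)\}$. Assume one of the following:*

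- *$n'=t'=0$;*
- *$t'\ge\max\{4n',16\log(40q)\}$, and the number of short-tailed sources in each pool does not depend on $\sigma$.*

*Put $\Lambda=(t+t')/N$ and $x=2e\Lambda R^2/L$. Suppose that*
$$80qR\le(1-\vartheta)^2N,\qquad x\le\tfrac12,\qquad qt\,x^L\le\tfrac1{10}.\tag{1}$$
*Then every test $\hat\sigma$ satisfies*
$$\Pr(\hat\sigma\ne\sigma\text{ and all sources are regular})\ge\frac18\exp\Big(-\frac{3q\Lambda R}{1-\vartheta}\Big).$$

*Proof.* **Step 1: Poisson lengths.** Let each source contribute $\mathrm{Poi}(t)$ draws to its source stream and $\mathrm{Poi}(t')$ draws to its pool stream. Shuffle each stream. Given the sources and the lengths, the streams are i.i.d. as before. Run the test on their prefixes, and output $0$ if a stream is too short. Call the resulting joint law $\mathbb P$.

Let $A$ be the event that all sources are regular, all streams are long enough, and the test errs. It suffices to bound $\mathbb P(A)$ from below.

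Put $a=t/N$ and $a'=t'/N$. A common state of weight $u$ has independent Poisson counts in its two streams, with means $au\bar W/W$ and $a'u\bar W/W$. Let $\mathbb P^\circ$ be the law obtained by deleting the factor $\bar W/W$. For irregular sources we delete this factor in $\mathbb P$ too, which does not change $\mathbb P(A)$.

**Step 2: $\mathbb P^\circ(A)\ge1/3$.** Give each observed state a *profile*. This consists of its pool, its count $i$ in a source stream, its count $j$ in the pool stream, and its source if $i\ge1$. Since the streams are shuffled, the numbers of states with each profile are sufficient for $\sigma$.

Under $\mathbb P^\circ$, given $\sigma$, these numbers are independent Poisson variables by the marking theorem. For $i+j\ge1$, a source of type $\kappa$ contributes mean
$$N\frac{a^i(a')^j}{i!\,j!}\int u^{i+j-1}e^{-\Lambda u}\,\omega_\kappa(du).$$
With $0^0=1$, the atom at zero accounts exactly for the rare draws.

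For $i=0$ the contributions are summed over the pool, so the mean does not depend on $\sigma$. The total variation distance between independent Poisson vectors is at most the $\ell_1$ distance between their means. Let $\Delta_p$ be the difference between the $p$th moments of $\omega_0$ and $\omega_1$. It vanishes for $p\le L$, and $|\Delta_p|\le R^{2p}$. Expanding $e^{-\Lambda u}$ and using $i!\ge(i-1)!$, the distance between the observations under the two values of $\sigma$ is at most
$$qN\sum_{i\ge1,\ j,k\ge0}\frac{a^i(a')^j\Lambda^k}{i!\,j!\,k!}|\Delta_{i-1+j+k}|\le qt\sum_{p>L}\frac{(2\Lambda R^2)^p}{p!}\le qt\sum_{p>L}x^p\le\frac1{10}.$$
So the test errs with probability at least $0.45$.

By Chebyshev's inequality, some source is irregular with probability at most $4qR/((1-\vartheta)^2N)\le1/20$. Given regular sources, each stream has Poisson length with mean at least $t/2$ or $t'/2$, respectively. By a Chernoff bound, each is too short with probability at most $1/(40q)$. There are at most $2q$ streams, so $\mathbb P^\circ(A)\ge0.35$.

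**Step 3: change of measure.** Given the weights, a regular source contributes at most
$$\Lambda\big(W\log(W/\bar W)-W+\bar W\big)\le\Lambda\,(W-\bar W)^2/\bar W$$
to $\mathrm{KL}(\mathbb P^\circ\|\mathbb P)$. An irregular source contributes zero. Taking expectations gives $\mathrm{KL}(\mathbb P^\circ\|\mathbb P)\le q\Lambda R/(1-\vartheta)$.

By data processing, $\mathbb P^\circ(A)\log(1/\mathbb P(A))\le\mathrm{KL}(\mathbb P^\circ\|\mathbb P)+\log2$. Combining this with Step 2 proves the lemma. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

**Parameters.** Take
$$\alpha=\ell/8\ge1,\qquad L=\lceil\max\{\alpha,\ L_n/3000\}\rceil,\qquad N=\lfloor1/(768b)\rfloor\ge1/(1536b).$$
Then $1-\vartheta\ge1/5$ and $L_n/3000\le L\le L_n$. Also $R\le\max\{6,\,0.016\sqrt C\}$. For large $C_0$ this gives $3072R^2\le C$, and hence $2R^2/N\le Cb$.

Use the MDP of Section 3 with $|O|=|Z|=N$. Spread the rare mass of each long-tailed source uniformly over $J$ states, where $J\ge2/b$ is chosen below. Each pool has $6N+3J$ states. Draw $\sigma$ and the eight sources, conditioned on all sources being regular. Name their states by a uniformly random injection into the pool. Unused states are unreachable.

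**Densities and margin.** Every initial probability and every transition probability is at most $2R^2/N$. Assumption 1 follows.

Under the behavior policy the signs $\pm1$ cancel. So $\mu$ gives mass $1/2$ to $O$, $1/24$ to each $\nu_{ij}$, $1/32$ to each $\nu_i$, and $3/16$ to $Z$. Roots, sinks and common states therefore have $\mu(s,a)\ge1/(384N)\ge2b$. All other states have $\mu(s,a)\le1/J\le b/2$. This proves Assumption 2. It also shows that the optimal action $(\sigma,1)$ leads only to supported pairs.

Only the root action affects the state. For $h\le2$ we thus have $\eta^\pi_h\le36\eta_h^{\rm unif}\le288\mu$. For $h\ge3$ the state is a uniform sink, and $\eta_h^\pi\le32\mu$.

**Completeness.** Call $f$ *flat* if it depends on the state only through its block, vanishes on $Z$, and depends on the action only at roots.

From every $x\in X_i$, the probability of reaching a common state of $Y$ is $1/2$ if $i=\sigma$, and $(1-\vartheta)/2$ otherwise. A root action reaches a common state with probability $1$ or $1-\vartheta$, as determined by $\sigma$. Roots are never re-entered. Hence, for flat $f$ and any $\pi$, the function $\widetilde{\mathcal T}^\pi f=\widetilde{\mathcal T}f$ is flat and depends on the instance only through $\sigma$. Denote it by $\widetilde{\mathcal T}_\sigma f$.

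The reward function $r$ is flat. Define
$$\mathcal F=\{\widetilde{\mathcal T}_i\widetilde{\mathcal T}_jr:\ i,j\in\{0,1\}\}.$$
Two successive backups of $f$ depend only on its values on $Y\cup Z$, where $\widetilde{\mathcal T}_jr=r$. Therefore $\widetilde{\mathcal T}_\sigma\widetilde{\mathcal T}_i\widetilde{\mathcal T}_jr=\widetilde{\mathcal T}_\sigma\widetilde{\mathcal T}_ir\in\mathcal F$.

Let $\Pi=\{\pi_0,\pi_1\}$, where $\pi_i$ always plays $(i,1)$. At roots, each $f\in\mathcal F$ is at least $1/2$ on the actions $(i,1)$ and at most $1/4$ on the others. So one of the two policies is greedy for $\zeta f$. This proves Assumptions 3 and 4.

**Reduction to Lemma 2.** The data contain at most $2n+m$ state draws. Except with probability $(2n+m)^2/J$, they can be coupled to data in which every rare draw is a new state.

In the latter data, a rare state of $X_{1-\sigma}$ drawn from $\mu$ has sign $+1$ or $-1$ with equal probability. The sign affects only the successor in that one transition. Averaging over it gives the transition law with $\xi=0$.

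These data can therefore be simulated from the streams of Lemma 2, with $q=8$ and $n'=n+m$. Blocks, actions, roots and sinks are drawn with known probabilities. A current state in a pool is taken from the pool stream. A successor in a pool is taken from the appropriate source stream. Distinct states receive distinct random names.

Let $\hat\sigma$ be the first coordinate of an action drawn from the output policy at a uniform root. On regular instances, an error costs at least $\vartheta^2/16$.

**Checking (1).** Take $t=100n$ and $t'=100(n+m)$. For $c\le1/3000$, the hypothesis of the theorem gives
$$\Lambda\le O(c)\,\frac{\alpha^2}{L}\,n^{-1/L}.$$
Since $R\le3L/\alpha$, we obtain $x\le O(c)\,n^{-1/L}$ and $\Lambda R\le O(c)\,\alpha$. For small $c$, the last two conditions of (1) hold, and $3q\Lambda R/(1-\vartheta)\le\alpha$. The first condition holds for large $C_0$, because $R\le\sqrt C$ and $N\ge C/1536$.

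The error probability conditional on regularity is at least the joint probability in Lemma 2. Choose $J>16e^{\alpha}(2n+m)^2$. The average regret is then at least
$$\frac{\vartheta^2}{16}\Big(\frac{e^{-\alpha}}8-\frac{(2n+m)^2}{J}\Big)>\frac{e^{-3\alpha}}{256}=\frac{\varepsilon^{3/8}}{256}\ge\varepsilon .\qquad∎$$

### B.2 Proof of Theorem 2

**Parameters.** Let $H=L=\lceil16\log(1/b)\rceil$, $\gamma=1-1/H$ and $N=\lfloor1/(64Hb)\rfloor$. Choose $\alpha$ so that $\vartheta=1-1/H$. Then $\alpha\ge2/\sqrt H$, $R\le2H^{3/2}$, and $\gamma^{H+1}=\vartheta^{H+1}\ge1/4$.

**Construction.** There are $N$ roots and $N$ sinks, and the initial state is a uniform root. There are pools $X_{i,h}$ for $i\in\{0,1\}$ and $1\le h\le H+1$. Each pool has one source, which is short-tailed exactly when $i=\sigma$. As before, we condition on regularity and name states at random.

Root action $i$ draws from the source of $X_{i,1}$. For $h\le H$, both actions in $X_{i,h}$ draw from the source of $X_{i,h+1}$. The last pools and the sinks lead to a uniform sink. Action $1$ in layer $h\le H$ pays $\gamma^{-h}/(8H)$. Both actions in layer $H+1$ pay $\gamma^{-H-1}/8$. All other rewards are zero, so $Q^\pi\le1$.

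We now specify the rare moves. Each long-tailed source has groups of $J$ rare states, numbered $0,\dots,H$, with $J$ sufficiently large. A rare move picks a uniform state in a group, chosen as follows.

- From a root, it goes to group $0$.
- From a rare state in group $j$ under action $a$, it goes to group $\min\{H,\,j+1-a\}$.
- From any other state, it goes to group $H$.

There is one exception. A move to a group $j\le H/4$ of layer $H+1$ is *diverted* to a uniform sink.

**Values.** No discounted return exceeds $1/4$. Entering branch $\sigma$ and then always playing $1$ attains $1/4$.

In the other branch, all $H+1$ moves are rare with probability $\vartheta^{H+1}\ge1/4$, whatever the policy does. On this event, either action $0$ is played more than $H/4$ times, which loses at least $1/32$, or the last move is diverted, which loses $1/8$. A wrong root action therefore costs at least $1/128$.

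**Assumptions.** Initial and transition probabilities are at most $2R^2/N=O(H^4b)$. Roots, sinks and common states have $\mu(s,a)\ge1/(32HN)\ge2b$. All other states have $\mu(s,a)\le1/J\le b/2$.

The probability of moving to a common state depends only on $\sigma$ and the destination pool. Consider functions that vanish on sinks and depend on the state only through its block. On these, $\widetilde{\mathcal T}$ again acts as an operator $\widetilde{\mathcal T}_\sigma$ that depends only on $\sigma$. Let
$$\mathcal F=\{\widetilde{\mathcal T}_{i_1}\cdots\widetilde{\mathcal T}_{i_{H+1}}r:\ i_1,\dots,i_{H+1}\in\{0,1\}\}.$$
A composition of $H+1$ backups depends only on values in the last layer and the sinks. So $\mathcal F$ is closed under $\widetilde{\mathcal T}_\sigma$, as in B.1.

Away from roots, action $1$ is greedy for every member of $\mathcal F$. Let $\pi_i$ play $i$ at roots and $1$ elsewhere. Then $\Pi=\{\pi_0,\pi_1\}$ contains the required greedy policies, and $\widetilde{\mathcal T}^{\pi_i}=\widetilde{\mathcal T}$ on $\mathcal F$.

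**Reduction.** We may take $n=\lfloor b^{-1}/\log^5b^{-1}\rfloor$ trajectories. By Hoeffding's inequality, each is diverted with probability at most $e^{-H/8}\le b^2$. With probability $1-o(1)$ as $b\to0$, there is thus no diversion and no repeated rare state. Up to $o(1)$ in total variation, the data can then be simulated from the source streams alone.

Apply Lemma 2 with $q=2(H+1)$, $t=4n$ and $n'=t'=0$. Here $\Lambda=O(H^{-4})$, so $x=O(H^{-2})$. Also $qt2^{-H}=o(1)$ and $qR/((1-\vartheta)^2N)=O(H^{11/2}b)=o(1)$. Hence (1) holds. Finally, $q\Lambda R/(1-\vartheta)=O(H^{-1/2})$.

The root action is therefore wrong with probability at least $1/8-o(1)$. The average regret is at least $1/1024-o(1)$. ∎

## C Construction of the Signed Filter

**Lemma 3 (Signed filter).** *Let $0<\tau<1/2$, $C\ge8$, $G\ge1$ and $CGb\le1$. Suppose that $\mu\le Cb$. Put*
$$k=\lceil72\log(1/\tau)\rceil,\qquad \Gamma=\min\{k\sqrt C,\ k+\log G\}.$$
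*For some $m'$ with $m'b=O\big((k^2/\Gamma)\,G^{-1/(2\Gamma)}\big)$, one can compute from $m'$ draws of $\mu$ a function $\varphi$ such that:*

1. *$|\varphi(z)|\le G$ and $\mathbb E\varphi(z)\in[0,1]$.*
2. *$\mathbb E\varphi(z)\le\tau$ if $\mu(z)\le b/2$, and $\mathbb E\varphi(z)\ge1-\tau$ if $\mu(z)\ge2b$.*
3. *$\varphi(z)$ depends only on the positions at which $z$ occurs, and it is zero if $z$ does not occur.*

*In particular, $m'b=O(k)$.*

*Proof.* Suppose first that $\log G<15k$. Take $m'=\lceil k/b\rceil$, and let $\varphi(z)$ indicate that $z$ occurs at least $m'b$ times. Chernoff bounds give property 2. The sample bound holds because $k\le\Gamma\le16k$. From now on, assume that $\log G\ge15k$.

**Batches.** We use batches of a size $B$ chosen below, with $Bb\le1/4$. Put
$$\bar y=\min\{1,CBb\},\qquad d=\big\lceil\sqrt{\bar y/(Bb)}\,\big\rceil,\qquad L=kd,\qquad m'=LB.$$
A pair $z$ occurs in a given batch with probability $y=1-(1-\mu(z))^B\le\bar y$. Let $u=y/(Bb)\in[0,d^2]$. If $\mu(z)\le b/2$, then $u\le1/2$. If $\mu(z)\ge2b$, then $y\ge1-e^{-2Bb}\ge\frac32Bb$, so $u\ge3/2$.

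**The polynomial.** Write $u=d^2\sin^2x$. The Fejér kernel
$$\Phi(u)=\Big(\frac{\sin dx}{d\sin x}\Big)^2=\frac1{d^2}\sum_{i,j=0}^{d-1}\cos\big(2(i-j)x\big)$$
is a polynomial in $u$ of degree less than $d$. It satisfies $\Phi(0)=1$ and $0\le\Phi(u)\le\min\{1,1/u\}$. Using $|\sin jx|\le|j||\sin x|$ in the sum gives $\Phi(u)\ge1-u/3$. Thus $\Phi\ge5/6$ for $u\le1/2$, and $\Phi\le2/3$ for $u\ge3/2$.

Define
$$p(u)=\Pr\big(\mathrm{Bin}(k,\Phi(u))\le3k/4\big).$$
This polynomial has degree at most $L$, vanishes at zero, and maps $[0,d^2]$ into $[0,1]$. By Hoeffding's inequality, $p\le e^{-k/72}\le\tau$ for $u\le1/2$, and $p\ge1-\tau$ for $u\ge3/2$.

**The estimator.** Write $p(d^2v)=\sum_{j=1}^Lc_jv^j$. In the Chebyshev basis $T_j(2v-1)$, this polynomial has coefficients of magnitude at most $2$. The monomial coefficients of $T_j(2v-1)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. Hence $\sum_j|c_j|\le12^L$.

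Let $I_i(z)$ indicate that $z$ occurs in batch $i$, and set
$$\varphi(z)=\sum_{j=1}^Lc_j\,(Bbd^2)^{-j}\,I_1(z)\cdots I_j(z).$$
Then $\mathbb E\varphi(z)=p(u)$. Since $Bbd^2\ge\bar y$, we have $|\varphi|\le(12/\bar y)^L$. It remains to choose $B$.

**Case 1: $\log G\ge5k\sqrt C$.** Here $\Gamma=k\sqrt C$. Let $y_0=12G^{-1/(2\Gamma)}$, which lies in $[Cb,1]$. Take $B=\lceil y_0/(Cb)\rceil$.

Then $Bb\le2y_0/C\le1/4$, $\bar y\ge y_0$ and $L\le2\Gamma$. Hence $|\varphi|\le G$ and $m'b\le48(k^2/\Gamma)G^{-1/(2\Gamma)}$.

**Case 2: $15k\le\log G<5k\sqrt C$.** Here $\Gamma\asymp\log G$. Let $d_0=\lfloor\log G/(5k)\rfloor$, which lies in $[3,\sqrt C)$. Take $B=\lceil1/(bd_0^2)\rceil$.

Then $Bb\le2/d_0^2\le1/4$, $\bar y=1$ and $d\le d_0$. Hence $|\varphi|\le12^{(\log G)/5}\le G$ and $m'b\le2k/d_0=O(k^2/\Gamma)$. Since $G^{-1/(2\Gamma)}\asymp1$, this is the claimed bound. ∎

## D Proofs of the Upper Bounds

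### D.1 The filtered optimum

For any stationary $\pi$ and any $f$, telescoping gives
$$\mathbb E_\rho V^\zeta_{\pi,f}-\tilde v^\pi=\sum_{h\ge0}\gamma^h\,\mathbb E_\pi\Big[(f-\widetilde{\mathcal T}^\pi f)(z_h)\prod_{i\le h}\zeta(z_i)\Big].\tag{2}$$

**Lemma 4.** *Under Assumptions 3 and 4, there is $(\pi^*,f^*)\in\Pi\times\mathcal F$ such that $f^*=\widetilde{\mathcal T}^{\pi^*}f^*$ on the support of $\mu$, and $\mathbb E_\rho V^\zeta_{\pi^*,f^*}=\tilde v^{\pi^*}=\sup_\pi\tilde v^\pi$.*

*Proof.* A filtered backup depends on $f$ only through $\zeta f$, so we may identify functions that agree on the support of $\mu$. The two assumptions then give $\widetilde{\mathcal T}\mathcal F\subseteq\mathcal F$. The operator is a contraction and $\mathcal F$ is finite, so its fixed point $f^*$ lies in $\mathcal F$.

The function $\zeta f^*$ solves the Bellman optimality equation of the MDP that stops, without reward, at unsupported pairs. The policy values of that MDP are $\tilde v^\pi$. Take $\pi^*\in\Pi$ greedy for $\zeta f^*$. ∎

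### D.2 Proof of Theorem 3

Since $C\le n^{1/8}$ and $b\le1/n$, Lemma 3 applies with $G=n^{1/4}$. We have $k\asymp\ell$ and $\Gamma\asymp L_n$. For large $K$, the lemma needs at most $\Psi_K(n)/(3b)\le(n+m)/3$ pairs, and these are available.

Put $w=\mathbb E\varphi$. By the margin, $|w-\zeta|\le\tau$, and therefore $|V^w_{\pi,f}-V^\zeta_{\pi,f}|\le\tau$. Let $\bar S$ be the score with $\varphi$ replaced by $w$ and $\mathbb E_D$ replaced by the population expectation.

**Population score.** Fix $(\pi,f)$, and choose $g=\widetilde{\mathcal T}^\pi f$ in the maximum. This shows that the maximum is at least $\mathbb E_\mu(f-g-2\tau)_+$. Since $\zeta\eta_h^\pi\le C\mu$, equation (2) gives
$$\mathbb E_\rho V^\zeta_{\pi,f}-\tilde v^\pi\le\frac{2\tau+C\,\mathbb E_\mu(f-g-2\tau)_+}{1-\gamma}.$$
Therefore
$$\bar S(\pi,f)\le\tilde v^\pi+\frac{3\tau}{1-\gamma}.\tag{3}$$

For $(\pi^*,f^*)$, the residual $f^*(z)-r-\gamma V^w_{\pi^*,f^*}(s')-\tau$ has nonpositive conditional mean given $z$. The penalty is thus nonpositive, and
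$$\bar S(\pi^*,f^*)\ge\sup_\pi\tilde v^\pi-\tau.\tag{4}$$

**Concentration.** Put $\iota=\log(|\mathcal F||\Pi|/\varepsilon)$. The scores involve at most $|\Pi||\mathcal F|^2$ empirical averages. Given $\varphi$, each has independent terms bounded by $3G$. By Hoeffding's inequality, with probability at least $1-\varepsilon/8$ they are all within $O(G\sqrt{\iota/n})$ of their conditional means.

Each conditional mean is an affine function of $\varphi$. Its coefficients are bounded in magnitude by the law of $(s',a')$, where $z\sim\mu$ and $a'\sim\pi(\cdot\mid s')$. By Assumption 1 this law is a mixture of occupancy distributions, so the coefficients are at most $Cb$. The same bound holds for the coefficients of $\mathbb E_\rho V^\varphi_{\pi,f}$.

Changing one of the $m'$ draws changes $\varphi$ at no more than two pairs. It therefore changes each of these affine functions by at most $4GCb$. By McDiarmid's inequality, with probability at least $1-\varepsilon/8$ they are all within
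$$O\big(GCb\sqrt{m'\iota}\big)=O\big(GC\sqrt{k\iota/n}\big)$$
of their means. Here we used $m'b=O(k)$ and $b\le1/n$.

Since $k=O(\iota)$, on these two events
$$\max_{\pi,f}|S-\bar S|=O\Big(\frac{C^2\iota\,n^{-1/4}}{1-\gamma}\Big)\le\frac\varepsilon8 .$$
By (3) and (4), the regret is then at most $4\tau/(1-\gamma)+\varepsilon/4=\varepsilon/2$. The failure events add at most $\varepsilon/4$ to its expectation. ∎

### D.3 Proof of Theorem 4

Implied constants in this proof may depend on $\varepsilon$ and $\gamma$. Let $T=\lceil\log(8/\varepsilon)/(1-\gamma)\rceil$, $\tau=\varepsilon/(8T)$ and $G=n^{1/(4T)}$.

Apply Lemma 3 with $(b/2,\,2C)$ in place of $(b,C)$. Again $\Gamma\asymp L_n$. For large $K'$, the data therefore contain $T$ disjoint sets of $m'$ transitions. They give independent filters $\varphi_0,\dots,\varphi_{T-1}$, whose common mean $w$ satisfies $(1-\tau)\zeta\le w\le1$.

If $z$ occurs in set $h$, let $(r_h(z),s'_h(z))$ be the outcome at its first occurrence. For each $\pi\in\Pi$, put $\hat Q_T=0$ and
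$$\hat Q_h(z)=\varphi_h(z)\Big(r_h(z)+\gamma\sum_a\pi(a\mid s'_h(z))\,\hat Q_{h+1}(s'_h(z),a)\Big).$$
Set $\hat Q_h(z)=0$ if $z$ does not occur in set $h$. Return a policy that maximizes $\hat v^\pi=\langle\eta_0^\pi,\hat Q_0\rangle$.

By induction, $|\hat Q_h|\le TG^T=Tn^{1/4}$. Given the later sets, property 3 of Lemma 3 shows that $\hat Q_h$ has mean $w\,\mathcal T^\pi\hat Q_{h+1}$, where $\mathcal T^\pi$ is the ordinary evaluation operator.

Define
$$v^\pi_w=\mathbb E_\pi\sum_{h<T}\gamma^hr_h\prod_{i\le h}w(z_i),\qquad \eta_h^w(z)=\mathbb E_\pi\Big[\mathbf 1\{z_h=z\}\prod_{i<h}w(z_i)\Big]\le Cb.$$
Since $\gamma^T+T\tau\le\varepsilon/4$, we have $\tilde v^\pi-\varepsilon/4\le v_w^\pi\le v^\pi$. Telescoping gives
$$\hat v^\pi-v_w^\pi=\sum_{h<T}\gamma^h\big\langle\eta_h^w,\ \hat Q_h-w\,\mathcal T^\pi\hat Q_{h+1}\big\rangle .$$

Given the later sets, term $h$ has mean zero. Changing one transition in set $h$ changes this term by at most $4CbTn^{1/4}$. Apply McDiarmid's inequality, with a union bound over $h$ and $\pi$. With probability at least $1-\varepsilon/4$,
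$$\max_{\pi\in\Pi}|\hat v^\pi-v_w^\pi|=O\big(Cbn^{1/4}\sqrt{m'\log(2|\Pi|)}\big)=O\big(Cn^{-1/4}\sqrt{\log(2|\Pi|)}\big)\le\frac\varepsilon8 .$$
On this event, $v^{\hat\pi}\ge\max_{\pi\in\Pi}\tilde v^\pi-\varepsilon/2$. The failure event costs at most $\varepsilon/4$ in expectation. ∎
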